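# A Short Hardness Proof for Shortest Paths and Minimum Cuts in Correlated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest paths and minimum $s$–$t$ cuts are easy to compute when link costs are additive. Yang, Trajanovski and Kuipers introduced a deterministic correlated model, in which the joint cost of several links may lie above or below the sum of their costs. Their main theorem states that both problems are then NP-hard and, unless P=NP, cannot be approximated in polynomial time. Their argument draws on three different hard problems and a transfer from paths to cuts.

We prove the whole theorem by one reduction from 3SAT. A single cost rule serves paths and cuts, and the type of correlation is selected by a parameter that has no effect on the analysis. The proof covers every approximation ratio computable in time polynomial in the number of nodes. It holds when all correlations are increasing and when all are decreasing, on simple networks with disjoint correlated groups of at most six links. A short addition reduces the groups to pairs.

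## I. Introduction

Routing and reliability analysis often come down to finding a cheapest path or a cheapest cut. The classical algorithms rely on the cost of a link set being a sum, which can fail when links share a duct or another physical resource. The deterministic correlated model of Yang, Trajanovski and Kuipers [1] therefore allows a set of links to have a joint cost of its own. The correlation is *increasing* if this cost exceeds the sum, and *decreasing* if it falls below it.

The main result of [1] (Theorems 1, 2, 4 and 5 there) is that the shortest path and min-cut problems are NP-hard and inapproximable in this model. For paths, the proof separates the two types of correlation and uses the hardness of forbidden-pair paths, minimum-color paths and directed disjoint paths. A further argument relates cuts to paths.

These cases can be merged by one observation. If every relevant solution contains exactly three links of every correlated group, then the individual costs of those links are never paid. They can be chosen last: low to make every correlation increasing, or high to make every correlation decreasing. The joint costs are then free to test the clauses of a formula, and the network only has to choose a truth assignment. Our contributions are as follows:

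- We prove the NP-hardness and inapproximability of both problems, for both types of correlation, from one cost identity. The only outside result used is the NP-completeness of 3SAT.
- The instances have finite positive costs and explicitly listed, disjoint groups of at most six links. The networks are simple, and either directed acyclic or undirected.
- In a separate extension, we show that disjoint correlated pairs suffice.

Section II describes the model and the cost rule. Sections III and IV treat paths and cuts, and complete the proof of the main theorem. Section V gives the extension to pairs, Section VI discusses related work, and Section VII concludes.

## II. Correlated Link Weight Model

### A. Deterministic Correlated Model

Let $G(\mathcal N,\mathcal L)$ be a network with $N$ nodes and link costs $w(l)$. In the model of [1], links $l_1,\dots,l_k$ with $k\ge2$ have joint cost

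$$
w(l_1)\oplus\cdots\oplus w(l_k)=\rho_{1,\dots,k}\,\bigl(w(l_1)+\cdots+w(l_k)\bigr),
$$

where $\rho_{1,\dots,k}>0$ is their correlation coefficient. Costs of mutually uncorrelated parts add up. For hardness it is enough to consider the following special case.

**Definition 1.** In a *grouped instance*, $\mathcal L$ is partitioned into mutually uncorrelated groups. The input lists the cost of every link and the joint cost of every set of two or more links within a group. The cost $c(S)$ of a link set $S$ is the sum of the costs of its nonempty intersections with the groups. The instance is *increasing* if all listed sets of two or more links have $\rho>1$, and *decreasing* if they all have $\rho<1$.

An uncorrelated link forms a group by itself. Our groups have at most six links, so each is described by a table of constant size.

Throughout, $\alpha(N)\ge1$ is any rational-valued function computable in time polynomial in $N$, such as a constant or $2^N$.

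### B. Link Costs from a Formula

The 3SAT problem asks whether clauses $C_1,\dots,C_m$ over variables $x_1,\dots,x_n$ can be satisfied simultaneously, where each clause has three literals on distinct variables. It is NP-complete [2]. By dropping unused variables and listing each clause twice, we may assume that every variable occurs in at least two clauses.

For each clause $C_j$, create a group $L_j$ of six links: two links $\ell_j(x)$ and $\ell_j(\neg x)$ for each variable $x$ of $C_j$. Call $\ell_j(\lambda)$ *good* if $\lambda$ is a literal of $C_j$. Let $M\ge2$ be an integer, to be fixed later. The cost rule is:

> Two or more links of $L_j$ have joint cost $1$ if at least one of them is good, and joint cost $M$ otherwise.

All these links have the same individual cost $w$, for which we allow two values.

- **Increasing correlation:** $w=1/7$. The individual costs in a group sum to $6/7$, which is below every joint cost.
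- **Decreasing correlation:** $w=M$. Two or more individual costs sum to at least $2M$, which is above every joint cost.

For a literal $\lambda$, let $B(\lambda)$ be the set of all links $\ell_j(\lambda)$. For a truth assignment $\tau$, let

$$
S_\tau=\bigcup_{\lambda\text{ true under }\tau}B(\lambda).
$$

**Lemma 1.** *For either value of $w$, if $\tau$ leaves $u$ clauses unsatisfied, then*

$$
c(S_\tau)=(m-u)+Mu .
$$

*Proof.* The set $S_\tau\cap L_j$ has three links, one for each variable of $C_j$. It contains a good link exactly when $\tau$ satisfies $C_j$. It therefore costs $1$ if $C_j$ is satisfied and $M$ otherwise. Summing over $j$ gives the identity. ∎

It remains to arrange the links so that the sets $S_\tau$ become paths, or cuts.

## III. Shortest Paths in Correlated Networks

**Definition 2.** The Shortest Path under the Deterministic Correlated Model (SPDCM) problem asks, for given nodes $s$ and $t$, for a simple $s$–$t$ path whose link set has minimum cost.

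**Theorem 1.** *The SPDCM problem is NP-hard and, unless P=NP, has no polynomial-time $\alpha(N)$-approximation algorithm. This holds for increasing instances and for decreasing instances, with groups of at most six links, on simple directed acyclic networks and on simple undirected networks.*

*Proof.* Take nodes $s=v_0,v_1,\dots,v_n=t$. Join $v_{i-1}$ to $v_i$ by two paths with new interior nodes, one made of the links of $B(x_i)$ and the other of the links of $B(\neg x_i)$. Each of them has at least two links, so the network is simple. In the directed case, orient all links towards $t$.

An $s$–$t$ path chooses one of the two branches for each $i$. Hence the link sets of the $s$–$t$ paths are exactly the sets $S_\tau$.

The number of nodes does not depend on $M$, so we can set $M=\lfloor\alpha(N)\,m\rfloor+1$, and the construction takes polynomial time. By Lemma 1, the optimum $opt$ obeys

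$$
\begin{aligned}
&opt=m &&\text{if the formula is satisfiable,}\\
&opt\ge M>\alpha(N)\,m &&\text{otherwise.}
\end{aligned}
\tag{3.1}
$$

An $\alpha(N)$-approximate solution thus costs less than $M$ exactly when the formula is satisfiable, so finding one decides 3SAT. The case $\alpha=1$ gives NP-hardness. ∎

## IV. Minimum Cuts in Correlated Networks

**Definition 3.** A node set $X$ with $s\in X$ and $t\notin X$ defines a *cut*: the set of links leaving $X$ or, in an undirected network, the set of links with exactly one end in $X$. The Min-Cut under the Deterministic Correlated Model (MCDCM) problem asks for a cut of minimum cost.

**Theorem 2.** *The MCDCM problem is NP-hard and, unless P=NP, has no polynomial-time $\alpha(N)$-approximation algorithm. This holds for increasing instances and for decreasing instances, with groups of at most six links, on simple directed acyclic networks and on simple undirected networks.*

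*Proof.* Take nodes $s$ and $t$, a node $y_i$ for each variable, and nodes $s_j,t_j$ for each clause. Add the *anchor* links $(s,s_j)$ and $(t_j,t)$, each uncorrelated and of cost $M$. Whenever $x_i$ is a variable of $C_j$, place its two links as follows:

$$
s_j\ \xrightarrow{\ \ell_j(\neg x_i)\ }\ y_i\ \xrightarrow{\ \ell_j(x_i)\ }\ t_j .
$$

In the undirected case, ignore the orientations. Again set $M=\lfloor\alpha(N)\,m\rfloor+1$.

A cut containing an anchor costs at least $M$. A cut contains no anchor exactly when $X$ contains every $s_j$ and no $t_j$. For each $i$, such a cut contains $B(x_i)$ and avoids $B(\neg x_i)$ if $y_i\in X$, and does the opposite if $y_i\notin X$. Hence the cuts without anchors are exactly the sets $S_\tau$.

Lemma 1 gives (3.1) again, and both claims follow as before. ∎

Theorems 1 and 2 together contain the main theorem of [1].

## V. Networks with Correlated Pairs

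This section is not needed for the main theorem. It shows that the hardness does not depend on joint costs of three or more links. The price is one extra gadget per clause.

**Theorem 3.** *Theorems 1 and 2 remain true when every group has at most two links.*

*Proof.* Start from the two networks above. Dissolve the groups $L_j$ and give each link $\ell_j(\lambda)$ cost $1$. Add a link $f_j(\lambda)$ for every literal $\lambda$ of every clause $C_j$, placed as follows.

- **Paths.** Append one stage per clause after $v_n$, and move $t$ to the end. Stage $j$ consists of three parallel two-link paths. Each has one link $f_j(\lambda)$ and one uncorrelated link of cost $1$.
- **Cuts.** For each $j$, add an $s$–$t$ path made of the three links $f_j(\lambda)$, with two new interior nodes.

Set $M=\lfloor5m\,\alpha(N)\rfloor+1$, where $N$ counts the nodes of the new network. Anchors still cost $M$. Form disjoint pairs according to one row of the table.

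| Correlation | Cost of $f_j(\lambda)$ | Partner | Joint cost | $\rho$ |
|---|---|---|---|---|
| Increasing | $1$ | $\ell_j(\neg\lambda)$ | $M+1$ | $(M+1)/2$ |
| Decreasing | $M$ | $\ell_j(\lambda)$ | $2$ | $2/(M+1)$ |

Each $S_\tau$ now costs $3m$. In both rows, adding $f_j(\lambda)$ to $S_\tau$ raises the cost by $1$ if $\lambda$ is true under $\tau$, and by $M$ if it is false. These increments add up, because the pairs are disjoint.

Every path, and every cut without anchors, consists of some $S_\tau$, at least one link $f_j(\lambda)$ for each clause, and, for a path, $m$ uncorrelated unit links. If the formula is unsatisfiable, then all literals of some clause are false under $\tau$, so the cost is at least $M$. Cuts with an anchor also cost at least $M$.

Conversely, take a satisfying assignment $\tau$ and one true literal in each clause. Some path, and some cut without anchors, contains $S_\tau$ and exactly the corresponding $f$-links. For the cut, put into $X$ the nodes that precede the chosen link on each new path. The cost is at most $3m+m+m=5m$. Since $M>5m\,\alpha(N)$, an $\alpha(N)$-approximate solution decides 3SAT. ∎

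## VI. Related Work

### A. Hardness in the Deterministic Correlated Model

The model and the hardness statement are due to Yang, Trajanovski and Kuipers [1]. Their results for paths rest on the forbidden pairs problem [3], the minimum-color path problem [4] and the directed disjoint paths problem [5].

For cuts, the arXiv version of [1] matches the cuts of a ladder-shaped network with the paths of a chain of diamonds. Our two networks are adapted from that pair, which already has one binary choice per index and uses expensive links to tie nodes to the terminals. The path reductions in [1] concern general networks, so the transfer also needs hardness on such chains, which is not shown there. Reducing directly from 3SAT avoids this step.

As in the inapproximability proof of [1], our decreasing instances let a set of links cost less than one of its members. We make no claim about the more restrictive shared-risk (SRLG-like) model of [1].

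### B. Paths with Interacting Links

Encoding an assignment by a chain of two-way choices is standard. Kováč [6, Theorem 1] gives a short reduction from 3SAT to forbidden pairs, using a chain for the variables followed by a chain for the clauses. He also describes the known device of replacing a node by a path so that the pairs become disjoint. The increasing path case of Theorem 3 is essentially that reduction with a finite penalty. The decreasing pairs act as soft *binding pairs*, in which using one element requires using the other; see Brückner [7].

Darmann *et al.* [8] study paths under disjunctive constraints on pairs of links. Rostami *et al.* [9] prove that the quadratic shortest path problem is inapproximable unless P=NP, and Hu and Sotirov [10] shorten the proof for interactions between adjacent links. These interactions are surcharges, and so correspond to increasing correlation.

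The simplification in Sections II–IV is that the clause test sits in the joint cost of a group that is always met in exactly three links. This removes both the clause gadgets and the distinction between surcharges and discounts.

### C. Cuts with Interacting Links

Coudert *et al.* [11] study the complexity of paths and cuts whose cost is the number of shared-risk groups they meet. Jegelka and Bilmes [12] prove NP-hardness and oracle lower bounds for cuts with submodular costs. The proofs above use none of these results.

## VII. Conclusion

One reduction from 3SAT shows that the shortest path and min-cut problems are NP-hard under the deterministic correlated model. It also shows that, unless P=NP, neither can be approximated in polynomial time within any ratio computable in time polynomial in the number of nodes. The joint costs evaluate the clauses, the network chooses the assignment, and the individual link costs only decide whether the correlation is increasing or decreasing. With one more gadget per clause, the same conclusions hold for disjoint correlated pairs.
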